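# The last stochastic subgradient iterate is near-stationary at the optimal rate $k^{-1/2}\log k$ on Lipschitz convex functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that on a Lipschitz convex problem, the proximal stochastic subgradient method with geometrically decaying stepsizes brings the gradient of the Moreau envelope at its last iterate below $\varepsilon$, in mean square, within $O(\varepsilon^{-2}\log^2(1/\varepsilon))$ iterations. No regularization or averaging is needed. We also show that in high dimension, no algorithm can improve this bound by more than a constant factor, if the oracle is only assumed to be unbiased with bounded second moment. We obtain analogous results for weakly convex problems and for smooth convex problems.

## 1 Introduction

This paper concerns the problem
$$\min_{x\in\mathbb R^d}\ \varphi(x):=g(x)+r(x).\tag{1.1}$$
The function $r$ is proper, closed and convex, and we can evaluate its proximal map. The function $g\colon\mathbb R^d\to\mathbb R$ is $\rho$-weakly convex for some $\rho\ge0$, that is, $g+\frac\rho2\|\cdot\|^2$ is convex. Given unbiased subgradient estimates $G(x,\xi)$ for $g$, the proximal stochastic subgradient method iterates
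$$x_{t+1}=\operatorname{prox}_{\alpha_t r}\big(x_t-\alpha_tG(x_t,\xi_t)\big).\tag{1.2}$$

Following Davis and Drusvyatskiy [6], we measure stationarity through the Moreau envelope
$$\varphi_\lambda(x):=\min_y\Big\{\varphi(y)+\tfrac1{2\lambda}\|y-x\|^2\Big\},\qquad \nabla\varphi_\lambda(x)=\lambda^{-1}\big(x-\operatorname{prox}_{\lambda\varphi}(x)\big),$$
where $\lambda>0$ and $\rho\lambda<1$. If $\|\nabla\varphi_\lambda(x)\|\le\varepsilon$, then some point within distance $\lambda\varepsilon$ of $x$ has a subgradient of norm at most $\varepsilon$. The main theorem of [6] is that (1.2) reaches this target for $\lambda=1/(2\rho)$ in $O(\varepsilon^{-4})$ iterations. The rate is now known to be optimal [3, 18]. On weakly convex problems, then, the simplest method is as good as any other.

For convex problems the picture has been less satisfactory. Suppose that $g$ is convex and $L$-Lipschitz, that $\mathbb E\|G(x,\xi)\|^2\le L^2$, and that $x_0$ is within distance $D$ of a minimizer. Adapting ideas of Nesterov [19] and Allen-Zhu [1], the papers [6, 7] give three bounds:

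- $O(\varepsilon^{-8/3})$ for two consecutive runs of (1.2);
- $O(\varepsilon^{-5/2})$ after adding a quadratic to the objective;
- $O(\varepsilon^{-2}\log^3(1/\varepsilon))$ after recursively adding logarithmically many quadratics.

For smooth convex problems, Foster et al. [9] proved an upper bound with the same cubed logarithm, and a lower bound with a single logarithm. This leaves two questions. Is it necessary to modify the method? What is the true complexity?

We answer both. With geometrically decaying stepsizes, chosen in advance from the problem parameters, the last iterate of (1.2) satisfies $\mathbb E\|\nabla\varphi_\lambda(x_T)\|^2\le\varepsilon^2$ after
$$T=O\left(\frac{L^2}{\varepsilon^2}\,\log^2\frac{D}{\lambda\varepsilon}\right)\tag{1.3}$$
iterations. Conversely, every randomized algorithm needs this many oracle calls, up to an absolute constant, on some instance of polynomial dimension. Both statements hold whenever $\varepsilon$ is at most a small constant times $\min\{L,D/\lambda\}$. Thus neither of the known powers of the logarithm is the right one, and the unmodified method is optimal.

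The upper bound follows from an estimate for general stepsizes. Let $S_t:=\lambda+\sum_{s=t}^{T-1}\alpha_s$. For nonincreasing stepsizes that obey the size restrictions of Theorem 2.5, we prove
$$\mathbb E\|\nabla\varphi_\lambda(x_T)\|^2\le C\Big(\|\nabla\varphi_{S_0}(x_0)\|^2+L^2\sum_{t<T}\frac{\alpha_t^2}{S_{t+1}^2}\Big).$$
In words, decreasing the stepsize converts near-stationarity at the coarse scale $S_0$ into near-stationarity at the fine scale $\lambda$. The errors made at different scales add in squares, which is what saves a logarithm.

There are two further consequences. For Lipschitz weakly convex $g$ with initial gap $\Delta$, and any $\lambda\le1/(2\rho)$, the method needs
$$O\left(\frac{\rho\Delta L^2}{\varepsilon^4}+\frac{L^2}{\varepsilon^2}\log^2\frac{\Delta}{\lambda\varepsilon^2}\right)$$
iterations, and this is optimal in the parameter range of Corollary 3.6. For convex $g$ with $H$-Lipschitz gradient and noise variance $\sigma^2$, the noise term in the complexity of reaching $\|\nabla g\|\le\varepsilon$ is exactly of order $\sigma^2\varepsilon^{-2}\log^2(HD/\varepsilon)$, for small $\varepsilon$.

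Several ingredients come from earlier work. Geometric stepsizes are classical for sharp problems [12, 8]. They and related schedules also give good last-iterate function values [10, 15]. Envelopes whose parameter is proportional to the remaining sum of stepsizes were used recently to bound function values [13, 5]. Our Lemma 2.1 is a discrete, weakly convex version of a regularizing estimate for gradient flows [2, Theorem 4.3.2]; its convex case with $v=0$ goes back to Güler [14]. The lower bound hides directions behind rare oracle responses, as in Arjevani et al. [3]. The new difficulty is that an algorithm may skip a constant fraction of the hidden directions, so the oracle must decide which ones to hide.

Our lower bound is for the oracle model of [6]. Its noise is not almost surely of size $O(L)$, and $G(\cdot,\xi)$ need not be the gradient of a sampled loss. We do not determine the optimal logarithm for those narrower models, or for exact subgradients.

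Section 2 proves the upper bounds, first for the projected method on convex problems, then in general, and then for smooth problems. Section 3 proves the lower bound.

## 2 Convergence guarantees

The letters $c$ and $C$ denote positive absolute constants, which may change from line to line and which we have not optimized. The constants in $O(\cdot)$ are absolute unless we say otherwise. We always take $x_0\in\operatorname{dom}r$ and assume the following.

- **(A1)** The samples $\xi_0,\xi_1,\dots$ are i.i.d.
- **(A2)** The map $G$ is measurable, and $\zeta(x):=\mathbb E_\xi G(x,\xi)$ lies in $\partial g(x)$ for all $x\in\operatorname{dom}r$.

We will also use one of two conditions on the noise.

- **(A3)** The function $g$ is $L$-Lipschitz, and $\mathbb E_\xi\|G(x,\xi)\|^2\le L^2$ on $\operatorname{dom}r$.
- **(A3′)** The gradient $\nabla g$ is $H$-Lipschitz, and $\mathbb E_\xi\|G(x,\xi)-\nabla g(x)\|^2\le\sigma^2$ on $\operatorname{dom}r$.

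We write $\mathbb E_t$ for expectation conditioned on $\xi_0,\dots,\xi_{t-1}$. Recall that $\partial\varphi=\partial g+\partial r$, and that weak convexity gives
$$\varphi(y)\ge\varphi(x)+\langle v,y-x\rangle-\tfrac\rho2\|y-x\|^2,\qquad \langle v-w,x-y\rangle\ge-\rho\|x-y\|^2\tag{2.1}$$
for $v\in\partial\varphi(x)$ and, in the second inequality, $w\in\partial\varphi(y)$. The same holds for $g$.

We will compare (1.2) with the proximal point method. The following property of that method is the basis of the analysis. It is essential that the coefficient of $\|v\|^2$ equals one when $\rho=0$.

**Lemma 2.1.** *Let $a_1,\dots,a_n>0$ have sum $\tau$, with $\rho\tau\le\frac12$. Given $p_0$, set $p_j=\operatorname{prox}_{a_j\varphi}(p_{j-1})$ and $w_j=(p_{j-1}-p_j)/a_j\in\partial\varphi(p_j)$. Then every pair $(z,v)$ with $v\in\partial\varphi(z)$ satisfies*
$$\|w_n\|^2\le e^{9\rho\tau}\Big(\|v\|^2+\frac{\|p_0-z\|^2}{\tau^2}\Big).$$

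*Proof.* Put $\kappa=\rho\tau$, $\tau_j=\sum_{i\le j}a_i$, $d_j=\|p_j-z\|$, and $E=d_0^2+\tau^2\|v\|^2$.

Take the inner product of the identity $p_{j-1}-z-a_jv=(p_j-z)+a_j(w_j-v)$ with $p_j-z$. By (2.1), this gives $(1-\rho a_j)d_j\le d_{j-1}+a_j\|v\|$. Since $\prod_j(1-\rho a_j)\ge1-\kappa$, we obtain
$$\max_jd_j^2\le 2E/(1-\kappa)^2.$$

For $j\ge2$, applying (2.1) to $p_{j-1}$ and $p_j$ gives
$$\|w_{j-1}\|\ge(1-\rho a_j)\|w_j\|,\qquad \varphi(p_{j-1})-\varphi(p_j)\ge(1-\kappa)a_j\|w_j\|^2.$$
Hence, for all $j\ge1$,
$$\|w_j\|\ge(1-\kappa)\|w_n\|,\qquad \varphi(p_j)-\varphi(p_n)\ge(1-\kappa)^3(\tau-\tau_j)\|w_n\|^2.$$

Next, expand $d_{j-1}^2=\|p_j-z+a_jw_j\|^2$ and use (2.1) to get
$$2a_j\big(\varphi(p_j)-\varphi(z)\big)+a_j^2\|w_j\|^2\le d_{j-1}^2-d_j^2+\rho a_jd_j^2.$$
We sum over $j$ and use $\sum_j\big(2a_j(\tau-\tau_j)+a_j^2\big)=\tau^2$:
$$\begin{aligned}
(1-\kappa)^3\tau^2\|w_n\|^2&\le d_0^2-d_n^2+2\tau\big(\varphi(z)-\varphi(p_n)\big)+\kappa\max_jd_j^2\\
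&\le d_0^2-d_n^2+2\tau\|v\|d_n+2\kappa\max_jd_j^2\\
&\le E+\frac{4\kappa}{(1-\kappa)^2}E.
\end{aligned}$$
The second inequality is (2.1) at $z$. Finally, $(1+\kappa)^2(1-\kappa)^{-5}\le e^{9\kappa}$ for $\kappa\in[0,\frac12]$. ∎

The case $n=1$ reads
$$\|\nabla\varphi_S(x)\|^2\le e^{9\rho S}\big(\|v\|^2+S^{-2}\|x-z\|^2\big)\qquad\text{whenever }\rho S\le\tfrac12.\tag{2.2}$$
Choosing $z=\operatorname{prox}_{\lambda\varphi}(x)$ and $v=\nabla\varphi_\lambda(x)$ yields
$$\|\nabla\varphi_S(x)\|\le14\,\|\nabla\varphi_\lambda(x)\|\qquad\text{whenever }\lambda\le S\text{ and }\rho S\le\tfrac12.\tag{2.3}$$

To compare the two methods, suppose that $p_{t+1}=\operatorname{prox}_{\alpha_t\varphi}(p_t)$ and $w_{t+1}=(p_t-p_{t+1})/\alpha_t$. By the sum rule, there is $\hat\zeta_t\in\partial g(p_{t+1})$ with $p_{t+1}=\operatorname{prox}_{\alpha_tr}(p_t-\alpha_t\hat\zeta_t)$. Set $\Gamma_t=G(x_t,\xi_t)-\hat\zeta_t$. Since $\operatorname{prox}_{\alpha_tr}$ is nonexpansive,
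$$\begin{aligned}
\|x_{t+1}-p_{t+1}\|^2&\le\|x_t-p_t-\alpha_t\Gamma_t\|^2\\
&=\|x_t-p_t\|^2-2\alpha_t\langle x_t-p_{t+1},\Gamma_t\rangle+2\alpha_t^2\langle w_{t+1},\Gamma_t\rangle+\alpha_t^2\|\Gamma_t\|^2.
\end{aligned}\tag{2.4}$$

### 2.1 Projected stochastic subgradient method on convex problems

The argument is shortest when $g$ is convex, $r$ is an indicator function, and the stepsize is halved at regular intervals.

**Theorem 2.2 (Projected method with step halving).** *Let $g$ be convex, let $r$ be the indicator of a closed convex set $\mathcal X$, and assume (A3). Suppose a minimizer $x^*$ satisfies $\|x_0-x^*\|\le D$. Run (1.2) for $K$ epochs of $n$ iterations each, with stepsize $2^{K+1-k}\lambda/n$ in epoch $k$. Then, with $T=Kn$,*
$$\mathbb E\|\nabla\varphi_\lambda(x_T)\|^2\le\frac{D^2}{4^K\lambda^2}+\frac{32L^2K^2}{T}.$$

*Proof.* Put $\tau_k=2^{K+1-k}\lambda$. In each epoch, start a proximal point sequence from the current iterate, using the same stepsizes. It stays in $\mathcal X$, so $\|w_{t+1}\|\le\|\hat\zeta_t\|\le L$. We also have $\mathbb E_t\|\Gamma_t\|^2\le4L^2$, and convexity gives $\langle x_t-p_{t+1},\mathbb E_t\Gamma_t\rangle\ge0$. Thus (2.4) implies
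$$\mathbb E_t\|x_{t+1}-p_{t+1}\|^2\le\|x_t-p_t\|^2+8\alpha_t^2L^2.$$
Let $z_k$ be the last proximal point of epoch $k$, and let $v_k\in\partial\varphi(z_k)$ be the associated subgradient. Summing over the epoch gives
$$\mathbb E\|x_{kn}-z_k\|^2\le 8L^2\tau_k^2/n=32L^2\tau_{k+1}^2/n.$$
Lemma 2.1 with the pair $(x^*,0)$ gives $\|v_1\|\le D/\tau_1$. Applied in epoch $k+1$ with the pair $(z_k,v_k)$, it gives
$$\mathbb E\|v_{k+1}\|^2\le\mathbb E\|v_k\|^2+32L^2/n.$$
By (2.2), this also holds for $k=K$ if we set $v_{K+1}=\nabla\varphi_\lambda(x_T)$. Adding these $K$ inequalities proves the theorem. ∎

Taking $K=\lceil\log_2(2D/(\lambda\varepsilon))\rceil$ and $n=\lceil64L^2K/\varepsilon^2\rceil$ gives (1.3).

### 2.2 Proximal stochastic subgradient method with general stepsizes

We now allow a general $r$, any $\rho\ge0$, and either noise condition. Under (A3), set $\sigma:=2L$ and $H:=0$. Then both conditions imply
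$$\mathbb E_\xi\|G(x,\xi)-\hat\zeta\|^2\le\sigma^2+H\big(\langle\zeta(x)-\hat\zeta,x-y\rangle+2\rho\|x-y\|^2\big)\tag{2.5}$$
for all $x,y\in\operatorname{dom}r$ and $\hat\zeta\in\partial g(y)$. This is immediate under (A3). Under (A3′), put $\Gamma=\nabla g(x)-\nabla g(y)$. Cocoercivity of the gradient of $g+\frac\rho2\|\cdot\|^2$ gives
$$\|\Gamma\|^2\le(H-\rho)\langle\Gamma,x-y\rangle+H\rho\|x-y\|^2,$$
and (2.5) follows because $-\langle\Gamma,x-y\rangle\le H\|x-y\|^2$.

The proof of the general estimate uses two lemmas. The first controls the distance to the proximal point sequence.

**Lemma 2.3.** *Let $\theta\in(0,1]$ and $(H+\rho)\alpha_t\le\theta/8$. If $p_t$ is determined by $\xi_0,\dots,\xi_{t-1}$, then*
$$\mathbb E_t\|x_{t+1}-p_{t+1}\|^2\le(1+8\rho\alpha_t)\|x_t-p_t\|^2+2\theta\alpha_t^2\|w_{t+1}\|^2+\tfrac2\theta\alpha_t^2\sigma^2.$$

*Proof.* The quantity $M=\langle x_t-p_{t+1},\mathbb E_t\Gamma_t\rangle+2\rho\|x_t-p_{t+1}\|^2$ is nonnegative by (2.1). By Young's inequality and (2.5),
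$$\mathbb E_t\big[2\langle w_{t+1},\Gamma_t\rangle+\|\Gamma_t\|^2\big]\le\theta\|w_{t+1}\|^2+\tfrac2\theta(\sigma^2+HM).$$
Moreover,
$$-2\alpha_t\langle x_t-p_{t+1},\mathbb E_t\Gamma_t\rangle\le-2\alpha_tM+8\rho\alpha_t\big(\|x_t-p_t\|^2+\alpha_t^2\|w_{t+1}\|^2\big).$$
Insert both bounds into (2.4). The total coefficient of $M$ is nonpositive, and $8\rho\alpha_t\le\theta$. ∎

Now fix $\lambda>0$ and stepsizes $\alpha_0\ge\dots\ge\alpha_{T-1}>0$. Define
$$S_t:=\lambda+\sum_{s=t}^{T-1}\alpha_s,\qquad Q:=\sum_{t=0}^{T-1}\frac{\alpha_t^2}{S_{t+1}^2}.$$
Our potential is a Moreau envelope of the squared slope $\operatorname{dist}^2(0;\partial\varphi(\cdot))$:
$$\Psi_S(x):=\inf\big\{\|v\|^2+5S^{-2}\|x-z\|^2\ :\ v\in\partial\varphi(z)\big\}.$$
By (2.2), and by the choice $z=\operatorname{prox}_{S\varphi}(x)$,
$$e^{-5}\|\nabla\varphi_S(x)\|^2\le\Psi_S(x)\le6\|\nabla\varphi_S(x)\|^2\qquad\text{whenever }\rho S\le\tfrac12.\tag{2.6}$$
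Set $\theta:=(1280e^9)^{-1}$ and $c_0:=\theta/8$. The second lemma shows that the potential barely grows while $S_t$ drops by a constant factor.

**Lemma 2.4.** *Suppose $\rho S_0\le\frac12$ and $(H+\rho)\alpha_0\le c_0$. Let $a<b$ be indices with $2\le S_a/S_b\le8$. Put $\tau=S_a-S_b$ and $q=\sum_{t=a}^{b-1}\alpha_t^2/S_{t+1}^2$. Then*
$$\mathbb E_a\Psi_{S_b}(x_b)\le e^{9\rho\tau+q}\,\Psi_{S_a}(x_a)+C\sigma^2q.$$

*Proof.* Condition on $\xi_0,\dots,\xi_{a-1}$, and start the proximal point sequence at $p_a=x_a$. Fix a pair with $v\in\partial\varphi(z)$, and put $\ell=\|x_a-z\|/S_a$. Since $\tau\ge S_a/2$, Lemma 2.1 gives
$$\|w_b\|^2\le e^{9\rho\tau}\big(\|v\|^2+4\ell^2\big).$$
The stepsizes are nonincreasing, so $\sum_{s=a}^t\alpha_s\ge(t-a+1)\alpha_t$. Applying Lemma 2.1 to each initial segment therefore gives
$$\sum_{t=a}^{b-1}\alpha_t^2\|w_{t+1}\|^2\le e^5\sum_{t=a}^{b-1}\Big(\alpha_t^2\|v\|^2+\frac{S_a^2\ell^2}{(t-a+1)^2}\Big)\le e^5S_a^2\big(q\|v\|^2+2\ell^2\big),$$
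where we used $\sum_{t=a}^{b-1}\alpha_t^2\le qS_a^2$.

Now unroll Lemma 2.3. Since $\prod_t(1+8\rho\alpha_t)\le e^4$ and $5S_b^{-2}\le320S_a^{-2}$, we get
$$\begin{aligned}
5S_b^{-2}\,\mathbb E_a\|x_b-p_b\|^2&\le640e^9\theta\big(q\|v\|^2+2\ell^2\big)+640e^4\theta^{-1}\sigma^2q\\
&\le q\|v\|^2+\ell^2+C\sigma^2q.
\end{aligned}$$
The pair $(p_b,w_b)$ is admissible in the definition of $\Psi_{S_b}(x_b)$. Hence
$$\mathbb E_a\Psi_{S_b}(x_b)\le e^{9\rho\tau+q}\big(\|v\|^2+5\ell^2\big)+C\sigma^2q.$$
Take the infimum over $(z,v)$. ∎

**Theorem 2.5 (Last iterate).** *Assume (A3) or (A3′). Let the stepsizes be nonincreasing and satisfy*
$$S_0\ge2\lambda,\qquad\rho S_0\le\tfrac12,\qquad(H+\rho)\alpha_0\le c_0,\qquad Q\le1.$$
*Then*
$$\mathbb E\|\nabla\varphi_\lambda(x_T)\|^2\le C\big(\|\nabla\varphi_{S_0}(x_0)\|^2+\sigma^2Q\big).$$

*Proof.* Since $Q\le1$, we have $S_t\le2S_{t+1}$ for all $t$. Start with $b=T$, and let $a$ be the largest index with $S_a\ge2S_b$. Such an index exists because $S_0\ge2\lambda$, and it satisfies $S_a<4S_b$. Repeat with $a$ in place of $b$ for as long as possible. The last index found satisfies $S_0<2S_a$, and we replace it by $0$.

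This divides the run into blocks with $2\le S_a/S_b\le8$. Applying Lemma 2.4 to each block gives
$$\mathbb E\Psi_\lambda(x_T)\le e^{9\rho S_0+Q}\big(\Psi_{S_0}(x_0)+C\sigma^2Q\big).$$
The result follows from (2.6). ∎

To make $Q$ small, one should keep the ratio $\alpha_t/S_{t+1}$ constant. This is geometric decay.

**Corollary 2.6 (Geometric stepsizes).** *Assume (A3) or (A3′). Let $\varepsilon>0$, $S\ge2\lambda$ and $\rho S\le\frac14$, and put $\ell=\log(2S/\lambda)$. There are deterministic nonincreasing stepsizes with*
$$T\le C\Big(HS+\big(1+\tfrac{\sigma^2}{\varepsilon^2}\big)\ell^2\Big),\qquad\mathbb E\|\nabla\varphi_\lambda(x_T)\|^2\le C\big(\|\nabla\varphi_S(x_0)\|^2+\varepsilon^2\big).$$

*Proof.* Put $\gamma=\frac1{2\ell}\cdot\frac{\varepsilon^2}{\varepsilon^2+\sigma^2}$. Define the stepsizes backward from $S_T=\lambda$ by
$$\alpha_t=\min\{\gamma S_{t+1},\ c_0/(H+\rho)\},$$
where $c_0/0=\infty$. Stop as soon as $S_t\ge S$, and label that index $0$. Then $S\le S_0\le2S$, and
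$$\sum_t\frac{\alpha_t}{S_{t+1}}\le2\sum_t\log\frac{S_t}{S_{t+1}}\le2\ell.$$
It follows that $Q\le2\gamma\ell$, so $Q\le1$ and $\sigma^2Q\le\varepsilon^2$. At most $2\ell/\gamma$ steps use the first term of the minimum, and at most $2S(H+\rho)/c_0$ use the second. Now apply Theorem 2.5 and (2.3). ∎

**Corollary 2.7 (Complexity guarantee).** *Assume (A3), and let $\varepsilon\le L$ and $\rho\lambda\le\frac12$. With suitable stepsizes, the last iterate of (1.2) satisfies $\mathbb E\|\nabla\varphi_\lambda(x_T)\|^2\le\varepsilon^2$, where $T$ is bounded as follows.*

1. *If $g$ is convex and $x_0$ is within distance $D$ of a minimizer, then*
$$T\le C\,\frac{L^2}{\varepsilon^2}\log^2\Big(2+\frac D{\lambda\varepsilon}\Big).$$
2. *If $\varphi(x_0)-\inf\varphi\le\Delta$, then*
$$T\le C\left(\frac{\rho\Delta L^2}{\varepsilon^4}+\frac{L^2}{\varepsilon^2}\log^2\Big(2+\frac\Delta{\lambda\varepsilon^2}\Big)\right).$$
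*Here the decaying stepsizes may be preceded by a random number of constant ones.*

*Proof.* After rescaling $\varepsilon$, it suffices to obtain the bound $C\varepsilon^2$.

For part 1, take $\rho=0$ and $S=\max\{2\lambda,D/\varepsilon\}$ in Corollary 2.6. By (2.2), $\|\nabla\varphi_S(x_0)\|\le D/S\le\varepsilon$.

For part 2, (2.3) lets us replace $\lambda$ by $\lambda/4$, so we may assume $\rho\lambda\le\frac18$. Put
$$S=\min\big\{1/(4\rho),\ \max\{2\lambda,\Delta/\varepsilon^2\}\big\}.$$
If $S\ge\Delta/\varepsilon^2$, then $\|\nabla\varphi_S(x_0)\|^2\le2\Delta/S\le2\varepsilon^2$, and Corollary 2.6 applies directly.

Otherwise $S=1/(4\rho)$. We use the main theorem of [6, Section 2.2], with weak convexity parameter $2\rho$. It states that for a constant stepsize $\alpha\le1/(4\rho)$ and an index $t^*$ uniform on $\{0,\dots,N-1\}$,
$$\mathbb E\|\nabla\varphi_{1/(4\rho)}(x_{t^*})\|^2\le C\Big(\frac\Delta{\alpha N}+\rho L^2\alpha\Big).$$
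Take $\alpha=\varepsilon^2/(4\rho L^2)$ and $N=\lceil\Delta/(\alpha\varepsilon^2)\rceil$. Then continue from $x_{t^*}$ with the stepsizes of Corollary 2.6. ∎

### 2.3 Stochastic gradient method for smooth convex minimization

In this subsection $r=0$, the function $g$ is convex, and (A3′) holds. We assume that $x_0$ is within distance $D$ of a minimizer and that $\varepsilon\le HD/2$. Since $\nabla g_\lambda(x)=\nabla g(\operatorname{prox}_{\lambda g}(x))$, we have
$$\|\nabla g(x)\|\le(1+H\lambda)\|\nabla g_\lambda(x)\|.\tag{2.7}$$
Corollary 2.6 with $\lambda=1/H$ and $S=D/\varepsilon$ gives the following, after rescaling $\varepsilon$.

**Corollary 2.8 (Stochastic gradient method).** *With suitable deterministic stepsizes, the iteration $x_{t+1}=x_t-\alpha_tG(x_t,\xi_t)$ achieves $\mathbb E\|\nabla g(x_T)\|^2\le\varepsilon^2$ with*
$$T=O\Big(\frac{HD}\varepsilon+\frac{\sigma^2}{\varepsilon^2}\log^2\frac{HD}\varepsilon\Big).$$

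The noise term dominates once $\varepsilon\le\sigma^2/(HD)$. For larger $\varepsilon$ acceleration helps, and Lemma 2.1 lets us use it without changing the noise term. As in the noiseless method of [17], the deterministic costs of the successive stages form a convergent series.

**Corollary 2.9 (Accelerated variant).** *There is an algorithm that returns $x$ with $\mathbb E\|\nabla g(x)\|^2\le\varepsilon^2$ after*
$$O\Big(\sqrt{\frac{HD}\varepsilon}+\frac{\sigma^2}{\varepsilon^2}\log^2\frac{HD}\varepsilon\Big)$$
*oracle calls.*

*Proof.* Let $K=1+\lceil\log_2(2HD/\varepsilon)\rceil$, $\lambda_k=2^{K-k}/H$, and $\delta_k=(2^{-k}+1/K)/16$. Start from $z_0=x_0$. For $k=1,\dots,K$, let $p_k=\operatorname{prox}_{\lambda_kg}(z_{k-1})$, and compute a point $z_k$ with
$$\mathbb E\|z_k-p_k\|^2\le\delta_k\lambda_k^2\varepsilon^2.$$
By (2.2), we have $\|\nabla g(p_1)\|\le\varepsilon/2$ and
$$\mathbb E\|\nabla g(p_{k+1})\|^2\le\mathbb E\|\nabla g(p_k)\|^2+4\delta_k\varepsilon^2.$$
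Hence $\mathbb E\|\nabla g(p_k)\|^2\le\varepsilon^2$ for every $k$. Since $\lambda_K=1/H$, it follows that $\mathbb E\|\nabla g(z_K)\|^2\le4\varepsilon^2$.

It remains to compute $z_k$. The point $p_k$ minimizes $F=g+\frac1{2\lambda_k}\|\cdot-z_{k-1}\|^2$, which is $2H$-smooth and $\lambda_k^{-1}$-strongly convex. Fix $R>0$. Started at $z$, the accelerated stochastic method of [16, 11] uses $n$ calls and returns $z^+$ with
$$\mathbb EF(z^+)-F(p_k)\le C\Big(\frac{H\|z-p_k\|^2}{n^2}+\frac\sigma{\sqrt n}\Big(R+\frac{\|z-p_k\|^2}R\Big)\Big).$$
So if the root-mean-square distance to $p_k$ is at most $R$, then $O(\sqrt{H\lambda_k}+\lambda_k^2\sigma^2/R^2)$ calls reduce this bound to $R/2$.

At $z_{k-1}$ we may take $R=\lambda_k\varepsilon$, and $O(\log(1/\delta_k))=O(k)$ halvings suffice. Stage $k$ therefore costs $O(k\sqrt{H\lambda_k}+K\sigma^2/\varepsilon^2)$ calls. Sum over $k$ and rescale $\varepsilon$. ∎

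The first term cannot be improved by deterministic methods, even without noise [4]. We show next that the second term cannot be improved by any method.

## 3 Lower complexity bounds

In this section $r=0$ and $x_0=0$. An algorithm may be randomized and may query arbitrary points adaptively. A query $x$ is answered by $G(x,\xi)$ with a fresh sample $\xi$. The output need not be a queried point.

**Theorem 3.1 (Lower bound).** *There is an absolute constant $c>0$ with the following property. Let $L,D,\lambda>0$ and $0<\varepsilon\le c\min\{L,D/\lambda\}$. In some dimension that is polynomial in $L/\varepsilon$ and $D/(\lambda\varepsilon)$, for every algorithm making at most*
$$c\,\frac{L^2}{\varepsilon^2}\log^2\frac D{\lambda\varepsilon}$$
*queries, there are a convex function $g$ and an oracle $G$ such that:*

1. *(A1), (A2) and (A3) hold, and (A3′) holds with $H=1/\lambda$ and $\sigma=L$;*
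2. *$g$ has a minimizer of norm at most $D$, and $g(0)-\min g\le60\varepsilon D$;*
3. *with probability at least $\frac12$, the output $\hat x$ satisfies $\|\nabla g(\hat x)\|>4\varepsilon$ and $\|\nabla g_\lambda(\hat x)\|>2\varepsilon$.*

The hard function has $K\asymp\log(D/(\lambda\varepsilon))$ blocks of variables, called *levels*, at geometrically decreasing length scales. Each level has a hidden target direction, which depends on the preceding levels. Missing the target contributes about $\varepsilon/\sqrt K$ to that block of the gradient, so most targets must be found.

Noise of variance $L^2$ can conceal such a signal for about $KL^2/\varepsilon^2$ queries, but only on a bounded number of levels at once. We arrange the dependence between levels so that only a few targets are worth concealing at any query.

### 3.1 The hard function

Fix integers $K,m\ge1$, and set
$$\mathcal N=\{(j,n)\in\mathbb Z^2:\ 0\le j\le K,\ 0\le n\le K2^j\},\qquad Y=(\mathbb R^m)^{\mathcal N}.$$
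For each level $k\le K$ and each $\nu\in\mathcal N$, the *key* $e_{k,\nu}\in Y$ is one of the $m$ standard basis vectors in the $\nu$-th copy of $\mathbb R^m$. The keys of a level are thus orthonormal.

We use four auxiliary $C^\infty$ maps.

- The function $\chi\colon\mathbb R\to[0,1]$ is positive exactly on $(-1,1)$ and satisfies $\sum_{n\in\mathbb Z}\chi(s-n)^2=1$. It is obtained by normalizing a bump function.
- The function $\omega\colon\mathbb R\to[0,1]$ vanishes on $(-\infty,\frac18]$ and equals $1$ on $[\frac14,\infty)$.
- The map $\pi\colon Y\to Y$ satisfies $\pi(y)=y$ for $\|y\|\le2$ and $\pi(y)=0$ for $\|y\|\ge R$. Moreover $\|\pi\|\le R$, $\|\nabla\pi\|\le R$ and $\|\nabla^2\pi\|\le\frac14$. To obtain it, multiply $y$ by a fixed cutoff function of $\|y\|^2/R^2$, and take $R\ge4$ to be a large absolute constant.
- The function $\psi\colon Y\to\mathbb R$ is radial and equals $\frac12\|y\|^2$ for $\|y\|\le R$. It satisfies $0\preceq\nabla^2\psi\preceq I$ and $\|\nabla\psi\|\le2R$. This is a smooth Huber function.

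Given $y=(y_1,\dots,y_K)\in Y^K$, put $u_1=0$ and $b_1=1$. For $k=1,\dots,K$ and $\nu=(j,n)$, define recursively
$$\begin{aligned}
a_{k,\nu}&=\chi\big(\log_2(1/b_k)-j\big)\,\chi(2^ju_k-n),&\qquad \theta_k&=\sum_\nu a_{k,\nu}e_{k,\nu},\\
s_k&=\omega\Big(\sum_\nu a_{k,\nu}\,\omega\big(\langle e_{k,\nu},\pi(y_k)\rangle\big)\Big),& h_k&=\langle\theta_k,\pi(y_k)\rangle,\\
u_{k+1}&=u_k+s_kb_k,& b_{k+1}&=\frac{2b_k}{4-s_k(3-b_k)}.
\end{aligned}\tag{3.1}$$
The vector $\theta_k$ is the target of level $k$, and $s_k\in[0,1]$ records whether it was found. One may think of $u_k$ as a score and of $b_k$ as a stake. A success adds the stake to the score and raises the stake toward $1$, while a failure halves the stake. We write $U:=u_{K+1}$ for the final score.

By induction, $b_k/2\le b_{k+1}\le1$ and $0\le u_k\le k-1$. Hence $\sum_\nu a_{k,\nu}^2=1$ and $\|\theta_k\|=1$. Call $(k,\nu)$ *active* if $a_{k,\nu}>0$. At most four pairs are active at each level. For an inactive pair, all derivatives of $a_{k,\nu}$ vanish as well.

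**Lemma 3.2.** *There is an absolute constant $A\ge1$ with the following property. Let dots denote derivatives along a line in $Y^K$ with direction $z$, and put $N_k=\sum_{i<k}A^{k-i}\|z_i\|$. Then*
$$\|\dot\theta_k\|\le AN_k,\qquad\|\ddot\theta_k\|\le AN_k^2.$$

*Proof.* Fix a point of the line, and let $\bar b$ be the value of $b_k$ there. Consider the map defined by (3.1),
$$(u_k/\bar b,\ b_k/\bar b,\ y_k)\longmapsto(u_{k+1}/\bar b,\ b_{k+1}/\bar b,\ \theta_k).$$
At the point in question, its first and second derivatives are bounded by an absolute constant $B\ge1$. Indeed, only the active pairs contribute, there are at most four of them, and each has $2^j\bar b\le2$. In addition, $b_k/\bar b=1$, $\bar b\le1$, and the denominator of $b_{k+1}$ is at least $1$.

Let $\mu_k$ be the least nonnegative number with $\|(\dot u_k,\dot b_k)\|\le b_k\mu_k$ and $\|(\ddot u_k,\ddot b_k)\|\le b_k\mu_k^2$. Since $b_k\le2b_{k+1}$, the chain rule gives
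$$\|(\dot u_{k+1},\dot b_{k+1})\|\le2Bb_{k+1}(\mu_k+\|z_k\|),\qquad\|(\ddot u_{k+1},\ddot b_{k+1})\|\le4Bb_{k+1}(\mu_k+\|z_k\|)^2.$$
With $A=2B$ we obtain $\mu_{k+1}\le A(\mu_k+\|z_k\|)$. As $\mu_1=0$, this gives $\mu_k\le N_k$. Finally, $\theta_k$ depends only on $(u_k,b_k)$, so $\|\dot\theta_k\|\le B\mu_k$ and $\|\ddot\theta_k\|\le2B\mu_k^2$. ∎

Put $\beta=(8RA^2)^{-2}$, which is an absolute constant. For $x=(x_1,\dots,x_K)\in Y^K$, set $y_k=x_k/\beta^k$ and define
$$f(x)=f_0(x)-\sum_{k=1}^Kf_k(x),\qquad f_0(x)=\sum_{k=1}^K\beta^k\psi(y_k),\qquad f_k(x)=\beta^kh_k(y).$$
Write $\nabla_i$ for the gradient with respect to $x_i$. For $i<k$, Lemma 3.2 gives $\|\nabla_if_k\|\le RA(A\beta)^{k-i}$. Thus
$$\|\nabla_if_k\|\le16^{-(k-i)}\ \ (i<k),\qquad\|\nabla_kf_k\|\le R,\qquad\nabla_if_k=0\ \ (i>k).\tag{3.2}$$

**Lemma 3.3.** *For every choice of keys, the following hold.*

1. *The function $f$ is convex and $C\sqrt K$-Lipschitz, and $\nabla f$ is $2\beta^{-K}$-Lipschitz.*
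2. *It has a minimizer of norm at most $1$, and $f(0)-\min f\le1$.*
3. *If $U(x)<K/6$, then $\|\nabla f(x)\|>\sqrt K/15$.*

*Proof.* The Lipschitz bound on $f$ follows from (3.2) and $\|\nabla\psi\|\le2R$. Along a line in the $y$ variables with direction $z$, Lemma 3.2 gives
$$|\ddot h_k|\le RAN_k^2+2RAN_k\|z_k\|+\tfrac14\|z_k\|^2\le\tfrac12\|z_k\|^2+5R^2A^2N_k^2.$$
By Young's convolution inequality,
$$\sum_k\beta^kN_k^2\le\Big(\sum_{n\ge1}(A\sqrt\beta)^n\Big)^2\sum_k\beta^k\|z_k\|^2\le\frac1{16R^2A^2}\sum_k\beta^k\|z_k\|^2.$$
Therefore $\big|\sum_k\beta^k\ddot h_k\big|\le\sum_k\beta^k\|z_k\|^2$.

If $\|y_i\|\ge R$, the left side of this inequality does not depend on $z_i$, because all derivatives of $\pi$ vanish at $y_i$. We may thus restrict the sum on the right to the levels with $\|y_k\|<R$. On those levels $\nabla^2\psi=I$. It follows that
$$0\le\ddot f\le2\sum_k\beta^k\|z_k\|^2\le2\beta^{-K}\|\dot x\|^2,$$
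which proves part 1.

For fixed $\theta_k$, the function $\psi-\langle\theta_k,\pi(\cdot)\rangle$ is convex. On the unit ball around $\theta_k$, its gradient at $y_k$ is $y_k-\theta_k$. By monotonicity along rays from $\theta_k$, its gradient at any $y_k$ has norm at least $\min\{1,\|y_k-\theta_k\|\}$. Together with (3.2), this gives
$$\|\nabla_kf(x)\|\ge\min\{1,\|y_k-\theta_k\|\}-\tfrac1{15}.\tag{3.3}$$
The function $f$ is coercive, so it has a minimizer $x^*$. By (3.3), $\|y_k\|\le2$ there for all $k$. Hence $\|x^*\|\le2\sum_k\beta^k\le1$ and $f(x^*)\ge-\frac12\sum_k\beta^k\ge-1$. Since $f(0)=0$, part 2 follows.

For part 3, note that some coefficient $a_{k,\nu}$ is at least $\frac12$. If $\|y_k-\theta_k\|\le\frac14$, the corresponding key satisfies $\langle e_{k,\nu},\pi(y_k)\rangle\ge\frac14$, and so $s_k=1$. By (3.3), every level with $s_k<1$ therefore has $\|\nabla_kf\|\ge\frac16$.

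Suppose $\|\nabla f(x)\|\le\sqrt K/15$. Then the number $n_0$ of levels with $s_k<1$ is at most $K/6$. Let $n_1$ count the levels with $s_k=1$ and $b_k<\frac13$. The ratio $b_{k+1}/b_k$ is at least $\frac12$ on levels of the first kind, at least $\frac32$ on those of the second kind, and at least $1$ on all others. Since $b_{K+1}\le b_1$, we get $n_1\le2n_0$. So at least $K/2$ levels have $s_k=1$ and $b_k\ge\frac13$, and therefore $U\ge K/6$. ∎

### 3.2 The stochastic oracle

Fix $\delta\in(0,1]$. Call level $k$ *guarded* at $x$ if $u_k+8b_k>U$. Set
$$\delta_k(x)=\begin{cases}\min\{1,\delta/\sqrt{b_k}\}&\text{if level $k$ is guarded},\\1&\text{otherwise.}\end{cases}$$
With $\xi$ uniform on $(0,1)$, define
$$G(x,\xi)=\nabla f_0(x)-\sum_{k=1}^K\frac{\mathbf 1\{\xi\le\delta_k(x)\}}{\delta_k(x)}\nabla f_k(x).\tag{3.4}$$
This oracle is unbiased. Many levels may be guarded at once, but the variance does not grow with $K$.

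**Lemma 3.4.** *For all $x$, we have $\mathbb E\|G(x,\xi)-\nabla f(x)\|^2\le C/\delta$.*

*Proof.* By (3.2) and Young's convolution inequality, $\|\sum_k\gamma_k\nabla f_k\|^2\le(R+1)^2\sum_k\gamma_k^2$ for all real numbers $\gamma_k$. The variance is therefore at most
$$(R+1)^2\sum_k\big(\delta_k^{-1}-1\big)\le\frac{(R+1)^2}\delta\sum_{k\text{ guarded}}\sqrt{b_k}.$$
It remains to bound the last sum by an absolute constant.

By convexity of $s\mapsto2/(4-3s)$ on $[0,1]$,
$$b_{i+1}\le\frac{2b_i}{4-3s_i}\le\tfrac12b_i+\tfrac32s_ib_i.$$
Put $B_k=\sum_{i=k}^Kb_i$. Summing over $i\ge k$ gives $B_k-b_k\le\frac12B_k+\frac32(U-u_k)$. If level $k$ is guarded, then $U-u_k<8b_k$. Hence $B_k\le26b_k$, and so $B_{k+1}\le\frac{25}{26}B_k$.

List the guarded levels as $k_0<k_1<\cdots$. We conclude that $b_{k_i}\le B_{k_i}\le26\,(25/26)^i$, and the square roots of these numbers are summable. ∎

**Lemma 3.5.** *Let $T\le K/(384\delta)$ and $m\ge256R^2K(T+1)$. Choose the keys independently and uniformly at random. Then the output $\hat x$ of any algorithm making $T$ queries to (3.4) satisfies $U(\hat x)<K/6$ with probability at least $\frac12$.*

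*Proof.* We couple the true run with a simulated run that uses the same keys, samples and random seed. Denote the simulated queries by $x^0,\dots,x^{T-1}$ and the simulated output by $x^T$.

*The simulation.* We maintain a set $\mathcal K_t$ of *disclosed* pairs $(k,\nu)$, with $\mathcal K_0=\emptyset$. At time $t$, we modify (3.1) by restricting the sum that defines $s_k$ to pairs in $\mathcal K_t$. All other formulas, including (3.4), are unchanged. Tildes denote the resulting quantities. We answer with $\tilde G(x^t,\xi_t)$ and set
$$\mathcal K_{t+1}=\mathcal K_t\cup\big\{(k,\nu):\ \xi_t\le\tilde\delta_k(x^t),\ \tilde a_{k,\nu}(x^t)>0\big\}.$$

The set $\mathcal K_{t+1}$ is determined by $x^t$, $\xi_t$ and the keys in $\mathcal K_t$. The answer is determined by these and the keys in $\mathcal K_{t+1}$, because inactive coefficients have zero gradient. By induction, the undisclosed keys remain independent and uniform, conditionally on the seed, the past samples and the disclosed keys. These data also determine $x^t$.

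Call $x^t$ *lucky* if $\langle e_{k,\nu},\pi(y^t_k)\rangle\ge\frac18$ for some $(k,\nu)\notin\mathcal K_t$. A vector of norm at most $R$ has at most $64R^2$ coordinates that are at least $\frac18$. So $x^t$ is lucky with probability at most $64R^2K/m$. With probability at least $\frac34$, none of $x^0,\dots,x^T$ is lucky.

Near a point that is not lucky, the true and modified recursions agree. On the event above, the two runs therefore coincide, and $U(\hat x)=\tilde U(x^T)$.

*Progress of the simulation.* Give $\nu=(j,n)$ the value $V(\nu)=(n+3)2^{-j}$. If $(k,\nu)$ is active, then $\tilde b_k/2<2^{-j}<2\tilde b_k$ and $|\tilde u_k-n2^{-j}|<2^{-j}$. Hence
$$\tilde u_k+\tilde b_k<V(\nu)<\tilde u_k+8\tilde b_k.\tag{3.5}$$
Let $V_t$ be the largest value of a pair in $\mathcal K_t$, with $V_t=0$ if that set is empty.

We claim that $\tilde U(x^t)\le V_t$. This is clear if every $\tilde s_k$ vanishes. Otherwise, let $k$ be the last level with $\tilde s_k>0$. Some disclosed pair $(k,\nu)$ is then active, and (3.5) gives $\tilde U\le\tilde u_k+\tilde b_k<V(\nu)\le V_t$.

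Now consider a pair $(k,\nu)$ disclosed at time $t$. If level $k$ is not guarded, then (3.5) gives $V(\nu)<\tilde U\le V_t$. If it is guarded, then $V(\nu)<V_t+8\tilde b_k$, and disclosure requires $\tilde b_k\le\delta^2/\xi_t^2$. In either case,
$$V_{t+1}-V_t\le8\min\{1,\delta^2/\xi_t^2\}.$$
The right side has expectation at most $16\delta$. Thus $\mathbb EV_T\le16\delta T\le K/24$. By Markov's inequality, $\tilde U(x^T)\le V_T<K/6$ with probability at least $\frac34$. Intersecting the two events completes the proof. ∎

### 3.3 Optimality of the subgradient method

*Proof of Theorem 3.1.* Set
$$K=\left\lfloor\frac{\log\big(D/(120\lambda\varepsilon)\big)}{\log(1/\beta)}\right\rfloor,\qquad\eta=\frac{60\varepsilon}{\sqrt K},\qquad g(x)=\eta D\,f(x/D),$$
and use the oracle $\eta\,G(x/D,\xi)$. If the constant in the hypothesis on $\varepsilon$ is small enough, then $K\ge1$, and $K$ is at least an absolute constant times $\log(D/(\lambda\varepsilon))$.

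By Lemma 3.3, $g$ is convex, and its gradient is Lipschitz with constant $2\eta\beta^{-K}/D\le1/\lambda$. Also $\|\nabla g\|\le C\varepsilon\le L/2$, and statement 2 holds.

Take $\delta=C_1\eta^2/L^2$, with the absolute constant $C_1$ chosen so that Lemma 3.4 bounds the variance by $L^2/2$. The hypothesis on $\varepsilon$ ensures $\delta\le1$. Statement 1 follows.

Let $T=\lfloor K/(384\delta)\rfloor$ and $m=\lceil256R^2K(T+1)\rceil$. Then $T$ is of order $K^2L^2/\varepsilon^2$. By Lemmas 3.3 and 3.5, an algorithm making at most $T$ queries has
$$\|\nabla g(\hat x)\|>\eta\sqrt K/15=4\varepsilon$$
with probability at least $\frac12$. By averaging, the same holds for some fixed choice of keys. Inequality (2.7) then gives statement 3.

Finally, the dimension $Km|\mathcal N|$ is polynomial in $L/\varepsilon$ and $D/(\lambda\varepsilon)$, because $2^K\le D/(\lambda\varepsilon)$. ∎

**Corollary 3.6 (Optimal complexity).** *Among randomized algorithms that work in every dimension, the following bounds are optimal up to absolute constants. This remains true if only the expected norm of the gradient is required to be at most $\varepsilon$.*

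1. *The convex bound in Corollary 2.7(1), when $\varepsilon\le c\min\{L,D/\lambda\}$.*
2. *The term $\sigma^2\varepsilon^{-2}\log^2(HD/\varepsilon)$ in Corollaries 2.8 and 2.9, when $\varepsilon\le c\min\{\sigma,HD\}$.*
3. *The weakly convex bound in Corollary 2.7(2), when $\rho\lambda\le\frac12$, $\varepsilon\le c\min\{L,\sqrt{\Delta/\lambda}\}$, and $\rho\Delta\le L^2\exp(cL^2/\varepsilon^2)$.*

*Proof.* Parts 1 and 2 follow from Theorem 3.1, the latter with $L=\sigma$ and $\lambda=1/H$. For part 3, Theorem 3.1 with $D=\Delta/(60\varepsilon)$ shows that the logarithmic term is necessary. That term dominates, up to a constant, unless $\varepsilon$ is at most a small constant times $\sqrt{\rho\Delta}$.

In the remaining case we use the lower bound of Li and Pan [18, Theorem 3.1]. Suppose that
$$\varepsilon'\le\tfrac1{512}\min\{L,\sqrt{\rho\Delta}\}\qquad\text{and}\qquad\rho\Delta\le L^2\exp\big(L^2/(200\varepsilon'^2)\big).$$
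Their theorem concerns $L$-Lipschitz, $\rho$-weakly convex functions with gap at most $\Delta$. It states that a randomized algorithm needs $2^{-29}\rho\Delta L^2/\varepsilon'^4$ queries to reach $\|\nabla g_{1/(2\rho)}\|\le\varepsilon'$ with probability $\frac12$, even with exact subgradients.

By Markov's inequality and (2.3), an algorithm with $\mathbb E\|\nabla g_\lambda(\hat x)\|\le\varepsilon$ achieves this for $\varepsilon'=28\varepsilon$. So the term $\rho\Delta L^2/\varepsilon^4$ is necessary as well. ∎
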